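\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{A\!\!}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Jg}{\mathrm{J}g}

\title{A Short Convergence Proof for Asynchronous and Stochastic
Distributed Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Yemini and Wai showed that their asynchronous primal-dual (Asyn-PD)
algorithm for stochastic resource allocation approaches the saddle point of a
regularized Lagrangian with mean square error $\mathcal{O}(1/t)$. This note
gives a short, self-contained proof of their finite-time bound. We group the
$j$th updates of all workers and of the server into one round, regardless of
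when they take place. A round is then a synchronous projected stochastic
gradient step with a small bias, and the usual one-step estimate applies. The
proof covers the same step sizes, yields a smaller constant, and needs neither
a variance assumption nor Lipschitz gradients of the local costs.
\end{abstract}

\begin{IEEEkeywords}
Resource allocation, asynchronous primal-dual algorithm, stochastic
approximation.
\end{IEEEkeywords}

\section{Introduction}

We study $n$ workers that share $m$ resources with the help of a server. Their
task is to solve
\begin{equation}\label{eq:problem}
\min_{\theta_i\in\cC_i,\ i\in[n]}\ \sum_{i=1}^n f_i(\theta_i)
\quad\text{subject to}\quad g_j(\bar\theta)\le 0,\quad j\in[m],
\end{equation}
where $\bar\theta:=\frac1n\sum_{i=1}^n\theta_i$. Worker $i$ controls
$\theta_i\in\R^d$ and observes its cost
$f_i(\theta_i):=\E_{Z_i\sim\mathcal D_i}[\ell_i(\theta_i;Z_i)]$ through
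samples.

Problems of this kind arise, for example, in network rate control \cite{kelly}.
A regularized primal-dual method for them was analyzed in \cite{koshal}, and an
asynchronous method with exact gradients and a synchronized dual variable in
\cite{hale}. Li, Yemini and Wai \cite{lyw} introduced the Asyn-PD algorithm,
which allows sampled gradients, separate update schedules and delays in both
directions. Their main result \cite[Theorem III.1]{lyw} is a finite-time bound
that implies an $\mathcal O(1/t)$ rate.

The difficulty is that strong monotonicity concerns all variables at one common
point, whereas the variables move at different times. The only proof of the
bound known to us is the one in \cite{lyw}, which refers every update back to
the start of a time window. It derives separate primal and dual descent
inequalities, splits their inner products into five sums, and invokes a lemma
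on the gradient map and a summation lemma. The analysis of asynchronous games
in \cite{wang}, under a quasidominance condition, also compares each update
with the start of a window. This leads us to ask:
\begin{center}
\emph{Is there a common point at which the synchronous argument applies
directly?}
\end{center}
There is: take each variable just before \emph{its own} $j$th update in the
window. The system need never hold this vector. Yet each participant starts its
$j$th update from exactly its component of the vector, and evaluates its local
gradient there. Only the coupling terms are evaluated elsewhere, and one
estimate of them accounts for both the schedules and the delays. The theorem
then follows by induction.

The ingredients have precedents. Local clocks are used in asynchronous
stochastic approximation \cite{borkar} and in the stale synchronous parallel
model \cite{ho}. Fictitious iterates that match the true ones at both ends
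underlie the perturbed iterate analysis of \cite{mania}. The one-step estimate
and the induction are classical \cite[Sec.~2.1]{nemirovski}, and starting the
induction from a bound like \eqref{eq:mono} below follows \cite{rakhlin}. From
\cite{lyw} we keep the windows, the treatment of the server as an $(n+1)$th
participant, and the bound on displacements by sums of step sizes. Our
contribution is to use the rounds to shorten the proof.

\medskip
\noindent\textbf{Notations.} We write $[n]:=\{1,\dots,n\}$ and
$a^+:=\max\{a,0\}$. Vectors carry the Euclidean norm and matrices the operator
norm. The projection onto $\cC$ is $\mathcal P_{\cC}$. For
$g=(g_1,\dots,g_m)$, we set $\Jg:=[\nabla g_1\ \cdots\ \nabla g_m]$.

\section{Problem Statement and Algorithm}

This section restates the setting of \cite{lyw} in a notation that treats the
workers and the server alike.

\subsection{Preliminaries on the Saddle Point Problem}

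Let $\cC_1,\dots,\cC_n\subset\R^d$ and $\cC_{n+1}:=\Lambda\subset\R^m_+$ be
compact and convex, with $0\in\Lambda$. For $\upsilon>0$, the regularized
Lagrangian of \eqref{eq:problem} is
\[
\cL(\theta,\lambda):=\sum_{i=1}^n f_i(\theta_i)+\lambda^\top g(\bar\theta)
-\frac{\upsilon}{2}\|\lambda\|^2 .
\]
We view $w=(w_1,\dots,w_{n+1}):=(\theta_1,\dots,\theta_n,\lambda)$ as a vector
of $n+1$ \emph{blocks}, and call it feasible if $w_i\in\cC_i$ for all $i$. The
map $\Phi:=(\nabla_\theta\cL,-\nabla_\lambda\cL)$ has the blocks
\begin{equation}\label{eq:Phi}
\Phi_i(w)=\nabla f_i(\theta_i)+\tfrac1n\Jg(\bar\theta)\lambda\quad(i\in[n]),
\qquad
\Phi_{n+1}(w)=\upsilon\lambda-g(\bar\theta).
\end{equation}

\subsection{The Asyn-PD Algorithm}

At iteration $t$, the server's copy of $\theta_i$ is $\tau_i^t$ iterations
old, so the server holds the average
$\bar b^t:=\frac1n\sum_{i=1}^n\theta_i^{t-\tau_i^t}$. The message available to
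the workers is $\tau_s^t$ iterations old. Iterates and averages with a negative
time index take their initial values. Let $\mathcal A_i^t$ be the event that
block $i$ is updated at iteration $t$. From a feasible $w^0=(\theta^0,0)$,
Asyn-PD \cite[Eq.~(8)]{lyw} performs
\begin{equation}\label{eq:alg}
\boxed{\ w_i^{t+1}=\mathcal P_{\cC_i}\big[w_i^t
-\gamma_{t+1}\mathbf 1(\mathcal A_i^t)\,G_i^t\big],\qquad i\in[n+1],\ }
\end{equation}
with the directions
\begin{equation}\label{eq:G}
G_i^t:=\nabla\ell_i(\theta_i^t;Z_i^{t+1})
+\tfrac1n\Jg(\bar b^{\,t-\tau_s^t})\lambda^{t-\tau_s^t}\quad(i\in[n]),
\qquad
G_{n+1}^t:=\upsilon\lambda^t-g(\bar b^t).
\end{equation}
Let $\cF_t$ be generated by the samples $Z^1,\dots,Z^t$ and by the activations
and delays of iterations $0,\dots,t$. Each $Z_i^{t+1}\sim\mathcal D_i$ is a
fresh sample, independent of $\cF_t$. Thus $\bar G_i^t:=\E[G_i^t\mid\cF_t]$ is
given by \eqref{eq:G} with $\nabla f_i(\theta_i^t)$ in place of the sampled
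gradient.

\section{Convergence Analysis}

We work under the hypotheses of \cite{lyw}, leaving out the variance condition
and the smoothness of the $f_i$.

\begin{assumption}\label{a:bdd}
The sets $\cC_1\times\dots\times\cC_n$ and $\Lambda$ have diameter at most $D$.
For some $M>0$, the vectors $\nabla g_j(\bar\theta)$,
$\nabla\ell_i(\theta_i;z)+\frac1n\Jg(\bar\theta)\lambda$ and $\Phi_{n+1}(w)$
have norm at most $M$ for all feasible $w$, $j\in[m]$, $i\in[n]$ and
$z\in\operatorname{supp}(\mathcal D_i)$.
\end{assumption}

The proofs of \cite[Lemmas 2 and 3]{lyw} use this $M$ as a bound on the
Jacobian and on the delayed directions as well. We give $M$ the same meaning:
\begin{equation}\label{eq:M}
\|\Jg(\bar\theta)\|\le M,\qquad \|G_i^t\|\le M .
\end{equation}
This excludes no problem instance, since any $M$ in A\ref{a:bdd} satisfies
\eqref{eq:M} after multiplication by $\max\{3,\sqrt m\}$. Indeed,
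A\ref{a:bdd} gives $\|\Jg\|\le\sqrt m\,M$ and $\|G_{n+1}^t\|\le M$. Taking
$\lambda=0$ gives $\|\nabla\ell_i\|\le M$, hence
$\|\frac1n\Jg(\bar\theta)\lambda\|\le2M$ at all feasible points and
$\|G_i^t\|\le3M$.

\begin{assumption}\label{a:f}
Each $f_i$ is differentiable and $\mu_i$-strongly convex on $\cC_i$, with
$\mu_i>0$.
\end{assumption}

\begin{assumption}\label{a:g}
Each $g_j$ is convex, and $\nabla g_j$ is $L_j$-Lipschitz on the convex hull of
$\cC_1\cup\dots\cup\cC_n$.
\end{assumption}

We use the constants
\[
\mu:=\min\{\upsilon,\mu_1,\dots,\mu_n\},\quad
L_g:=\Big(\sum_{j=1}^mL_j^2\Big)^{1/2},\quad
S:=(n+1)M^2,\quad T:=MD(2M+DL_g).
\]
On the feasible set, $\cL$ is $\mu$-strongly convex in $\theta$ and
$\mu$-strongly concave in $\lambda$. It therefore has a unique saddle point
$w^\star=(\theta^\star,\lambda^\star)$ there. The following standard fact is
proved in Appendix~\ref{app:mono}.

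\begin{lemma}\label{lem:mono}
Under A\ref{a:bdd}--A\ref{a:g}, every feasible $w$ satisfies
\begin{equation}\label{eq:mono}
\langle\Phi(w),w-w^\star\rangle\ge\mu\|w-w^\star\|^2,
\qquad \|w-w^\star\|\le\sqrt S/\mu .
\end{equation}
\end{lemma}

The last assumption combines \cite[A5, A6]{lyw} with the relation
$\bar\tau\le B$ stipulated there.

\begin{assumption}\label{a:async}
There are integers $1\le p\le B$ such that each block is updated exactly $p$
times in any $B$ consecutive iterations among $1,2,\dots$. All delays
$\tau_i^t,\tau_s^t$ are at most $\bar\tau\le B$.
\end{assumption}

\begin{theorem}\label{thm}
Assume A\ref{a:bdd}--A\ref{a:async}, with $M$ as in \eqref{eq:M}. Let the step
sizes be positive and non-increasing, set $\gamma_t:=\gamma_1$ for $t\le0$, and
suppose that
\begin{equation}\label{eq:step}
\gamma_1\le\frac{2}{p\mu},\qquad
\frac{\gamma_{t-B}}{\gamma_t}\le1+\frac{p\mu}{2}\gamma_t\quad\text{for all }t.
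\end{equation}
Then the error $\Delta^k:=\|w^k-w^\star\|^2$ satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E[\Delta^{k+1}]\le
\prod_{i=1}^{\lfloor(k+1)/B\rfloor}(1-p\mu\gamma_{k-iB+2})\,\Delta^0
+\frac{2C_0}{p\mu}\,\gamma_{k-B+2},
\qquad C_0:=2pB\big(S+\tfrac43T\big).
\end{equation}
\end{theorem}

This implies \cite[Theorem III.1]{lyw}. Condition \eqref{eq:step} is the step
size condition of that theorem with $t=k-\ell B+2$; the ratio bound is
automatic for $t\le1$. Its conclusion is \eqref{eq:main} with $C_0$ replaced by
a constant $\mathbb C$ which, by \cite[Eqs.~(14), (18)]{lyw}, equals
\[
2pB(n+1)M(M+DL)\ +\ \text{positive terms},
\qquad\text{where }L^2\ge(M+DL_g)^2+M^2 .
\]
Since $\frac43(2M+DL_g)\le\frac43\sqrt2\,L\le(n+1)L$, we have $C_0<\mathbb C$.

\subsection{Proof of the Bound}

For an integer $k$, let $\eta_k:=\gamma_{k-B+1}$ and $x_k:=p\mu\eta_k$. Thus
$\eta_k$ is the first step size in the \emph{window} of iterations
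$k-B,\dots,k-1$, which leads from $w^{k-B}$ to $w^k$. By \eqref{eq:step} and
\eqref{eq:mono},
\begin{equation}\label{eq:basic}
0<x_k\le2,\qquad \eta_{k-B}\le(1+x_k/2)\,\eta_k,\qquad
x_k\Delta^t\le BS\eta_k/\mu\quad\text{for all }t .
\end{equation}
Given $k>B$, define feasible vectors $u^0,\dots,u^p$ by
\begin{equation}\label{eq:u}
u_i^j:=\text{the value of block $i$ after $j$ of its updates in the window.}
\end{equation}
By A\ref{a:async}, $u^0=w^{k-B}$ and $u^p=w^k$. In the \emph{round} from $u^j$
to $u^{j+1}$, every block takes exactly one projected step.
Appendix~\ref{app:window} applies the synchronous one-step estimate to each
round and obtains:

\begin{lemma}\label{lem:window}
In the setting of Theorem~\ref{thm}, if $k>B$ and $x_k\le1/2$, then
\[
\E[\Delta^k]\le(1-2x_k)\,\E[\Delta^{k-B}]+pB(4S+8T)\,\eta_k^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\Pi_k:=1$ for $0\le k<B$ and $\Pi_k:=(1-x_k)\Pi_{k-B}$ for $k\ge B$. The
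product in \eqref{eq:main} is $\Pi_{k+1}$. We show by induction on $k$ that
\begin{equation}\label{eq:claim}
\E[\Delta^k]\le\Pi_k^+\Delta^0+R\,\eta_k,\qquad
R:=\frac B\mu\Big(3S+\frac{16}{3}T\Big).
\end{equation}

If $k\le B$, then $\eta_k=\gamma_1$, $\|w^k-w^0\|\le B\sqrt S\,\eta_k$ and
$\Pi_k^+\ge1-x_k$. By \eqref{eq:mono} and \eqref{eq:basic},
\[
\Delta^k-\Pi_k^+\Delta^0
\le\|w^k-w^0\|\big(\sqrt{\Delta^k}+\sqrt{\Delta^0}\big)+x_k\Delta^0
\le3BS\eta_k/\mu\le R\eta_k .
\]
If $x_k>1/2$, then $\Delta^k\le2x_k\Delta^k\le R\eta_k$ by \eqref{eq:basic}.

In the remaining case, Lemma~\ref{lem:window} applies. We have
$(1-2x_k)\Pi_{k-B}^+\le\Pi_k^+$ and, by \eqref{eq:basic},
$(1-2x_k)\eta_{k-B}\le(1-\frac32x_k)\eta_k$. The induction hypothesis gives
\[
\E[\Delta^k]\le\Pi_k^+\Delta^0+R\eta_k
+p\big[B(4S+8T)-\tfrac32\mu R\big]\eta_k^2 .
\]
The bracket equals $-BS/2$, so \eqref{eq:claim} follows.

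It remains to replace $\Pi_k^+$ by $\Pi_k$. They coincide if
$p\mu\gamma_1\le1$. Otherwise,
\begin{equation}\label{eq:Pi}
|\Pi_k|\le x_k\quad\text{for all }k\ge0 .
\end{equation}
This holds when $x_k\ge1$ because $|\Pi_k|\le1$. When $x_k<1$ we have $k>B$,
and inductively $|\Pi_k|\le(1-x_k)(1+x_k/2)x_k\le x_k$. Hence in all cases
$\Pi_k^+\Delta^0\le\Pi_k\Delta^0+x_k\Delta^0\le\Pi_k\Delta^0+BS\eta_k/\mu$.
As $R+BS/\mu=2C_0/(p\mu)$, inequality \eqref{eq:claim} at $k+1$ yields
\eqref{eq:main}.
\end{proof}

For the rate, take $\gamma_t=4B/(p\mu(t+2B))$ for $t\ge1$. Then
$1<p\mu\gamma_1\le2$ and
$\gamma_{t-B}/\gamma_t\le1+\frac{B}{t+B}\le1+\frac{2B}{t+2B}$, so
\eqref{eq:step} holds. By \eqref{eq:Pi}, both terms in \eqref{eq:main} are
$\mathcal O(1/k)$.

\section{Conclusions}

Once each participant's updates are counted on its own clock, a window of
Asyn-PD consists of $p$ synchronous steps, each with a gradient bias of the
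order of the step size. This gives the bound of \cite{lyw} from a single
descent estimate and an induction. Because the local gradients are evaluated at
the reference point itself, only the constraint functions need to have
Lipschitz gradients.

\begin{thebibliography}{10}

\bibitem{kelly}
F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan, ``Rate control for communication
networks: shadow prices, proportional fairness and stability,''
\emph{J. Oper. Res. Soc.}, vol.~49, no.~3, pp.~237--252, 1998.

\bibitem{koshal}
J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Multiuser optimization:
Distributed algorithms and error analysis,'' \emph{SIAM J. Optim.}, vol.~21,
no.~3, pp.~1046--1081, 2011.

\bibitem{hale}
M.~T. Hale, A.~Nedi\'c, and M.~Egerstedt, ``Asynchronous multiagent primal-dual
optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9,
pp.~4421--4435, 2017.

\bibitem{lyw}
Q.~Li, M.~Yemini, and H.-T. Wai, ``Asynchronous and stochastic distributed
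resource allocation,'' arXiv:2509.01172, 2025.

\bibitem{wang}
Z.~Wang, X.~Yi, M.~M. Zavlanos, and K.~H. Johansson, ``First- and zeroth-order
learning in asynchronous games,'' arXiv:2508.09111, 2025.

\bibitem{borkar}
V.~S. Borkar, ``Asynchronous stochastic approximations,''
\emph{SIAM J. Control Optim.}, vol.~36, no.~3, pp.~840--851, 1998.

\bibitem{ho}
Q.~Ho, J.~Cipar, H.~Cui, J.~K. Kim, S.~Lee, P.~B. Gibbons, G.~A. Gibson,
G.~R. Ganger, and E.~P. Xing, ``More effective distributed ML via a stale
synchronous parallel parameter server,'' in \emph{Advances in Neural
Information Processing Systems}, vol.~26, 2013.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and
M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic
optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2202--2229, 2017.

\bibitem{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic
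approximation approach to stochastic programming,'' \emph{SIAM J. Optim.},
vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for
strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Adding the gradient inequalities at $w$ for strong convexity in $\theta$ and
strong concavity in $\lambda$ gives
\[
\langle\Phi(w),w-w^\star\rangle\ge
\big[\cL(\theta,\lambda^\star)-\cL(w^\star)\big]
+\big[\cL(w^\star)-\cL(\theta^\star,\lambda)\big]
+\frac\mu2\|w-w^\star\|^2 .
\]
Since $\theta^\star$ minimizes $\cL(\cdot,\lambda^\star)$ and $\lambda^\star$
maximizes $\cL(\theta^\star,\cdot)$, the brackets are at least
$\frac\mu2\|\theta-\theta^\star\|^2$ and $\frac\mu2\|\lambda-\lambda^\star\|^2$.
This proves the first inequality. The second follows by Cauchy--Schwarz, since
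averaging A\ref{a:bdd} over $z$ gives $\|\Phi(w)\|\le\sqrt S$. \qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Write $\eta:=\eta_k$ and $x:=x_k$. Fix $0\le j<p$, and put $u:=u^j$ and
$e:=u-w^\star$. Let $t_i$ be the iteration at which block $i$ makes its
$(j+1)$th update in the window, so that $w_i^{t_i}=u_i$. Denote the step size
and the mean direction of that update by $\alpha_i:=\gamma_{t_i+1}$ and
$h_i:=\bar G_i^{t_i}$. Monotonicity of the step sizes and \eqref{eq:step} at
$t=k+1$ give
\begin{equation}\label{eq:alpha}
0\le\eta-\alpha_i\le\eta-\gamma_{k+1}\le p\mu\eta^2/2 .
\end{equation}

\emph{The bias.} As $x\le1/2$, \eqref{eq:basic} gives
$\eta_{k-B}\le\frac54\eta$ and then
$\eta_{k-2B}\le\frac{21}{16}\cdot\frac54\eta\le\frac74\eta$. Between times
$k-3B$ and $k$, each block therefore travels a total distance of at most
\[
BM(\eta_k+\eta_{k-B}+\eta_{k-2B})\le4BM\eta=:\delta .
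\]
This time range contains every value that appears in $u$ or, because
$\bar\tau\le B$, in some $h_i$. So each delayed average and delayed multiplier
in $h_i$ is within $\delta$ of its counterpart in $\Phi_i(u)$.

Now subtract \eqref{eq:Phi} from the conditional mean of \eqref{eq:G}. The
terms $\nabla f_i$ and $\upsilon\lambda$ cancel, because $w_i^{t_i}=u_i$. For
the other terms, use that $\|\Jg\|\le M$, that $\Jg$ is $L_g$-Lipschitz, and
that $\|\lambda\|\le D$ on $\Lambda$. We obtain
\begin{equation}\label{eq:bias}
\sum_{i=1}^{n+1}\|h_i-\Phi_i(u)\|
\le n\cdot\frac{M+DL_g}{n}\,\delta+M\delta=(2M+DL_g)\,\delta .
\end{equation}

\emph{One round.} Projections are non-expansive, so
\[
\|u^{j+1}-w^\star\|^2\le\|e\|^2
-2\sum_{i=1}^{n+1}\alpha_i\langle e_i,G_i^{t_i}\rangle+S\eta^2 .
\]
For each $t$, the event $\{t_i=t\}$ belongs to $\cF_t$, and on it
$\alpha_ie_i$ equals the $\cF_t$-measurable vector
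$\gamma_{t+1}(w_i^t-w_i^\star)$. Conditioning on $\cF_t$ and summing over $t$,
we may thus replace $G_i^{t_i}$ by $h_i$ in expectation. The other blocks of
$u$ may depend on the sample drawn by block $i$, but they play no part in this
step.

Write $\alpha_ih_i=\eta\Phi_i(u)-(\eta-\alpha_i)h_i+\eta(h_i-\Phi_i(u))$, and
note that $\|h_i\|\le M$ and $\|e_i\|\le D$. By \eqref{eq:mono},
\eqref{eq:alpha} and \eqref{eq:bias}, on every sample path,
\[
\sum_{i=1}^{n+1}\alpha_i\langle e_i,h_i\rangle
\ge\mu\eta\|e\|^2-\frac{p\mu\eta^2}{2}\sqrt S\,\|e\|-\eta D(2M+DL_g)\delta
\ge\mu\eta\|e\|^2-\Big(\frac{pS}{2}+4BT\Big)\eta^2 .
\]
Consequently,
\[
\E\|u^{j+1}-w^\star\|^2\le(1-2\mu\eta)\,\E\|u^j-w^\star\|^2
+\big((1+p)S+8BT\big)\eta^2 .
\]

\emph{The window.} Since $0\le2\mu\eta\le1$, we can chain these inequalities
for $j=0,\dots,p-1$. We have $(1-2\mu\eta)^p\le\exp(-2x)\le1-2x+2x^2$, and
$2x^2\Delta^{k-B}\le2p^2S\eta^2$ by \eqref{eq:mono}. Therefore
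\[
\E[\Delta^k]\le(1-2x)\,\E[\Delta^{k-B}]+p\big((1+3p)S+8BT\big)\eta^2 ,
\]
and the lemma follows from $1+3p\le4B$. \qed

\end{document}
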